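# The Influence of the Cluster Point on the Exact-Arithmetic Forward Error of the Spectral Limited-Memory Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral limited-memory preconditioner (sLMP) moves the $k$ largest eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ of a symmetric positive definite matrix to a cluster point $\theta$. Its convergence theory is formulated in the energy norm. We ask how $\theta$ affects the Euclidean forward error of preconditioned conjugate gradients (CG), assuming exact arithmetic and exact eigenpairs. First, the forward error never increases if $\theta\ge\lambda_{k+1}/2$, and the constant $1/2$ is optimal. Second, for every matrix and cluster point we determine the largest possible ratio of a later forward error to the initial one. It equals one if $\lambda_1/\theta\le17+12\sqrt2$ and is otherwise at most $\frac{2}{3\sqrt3}(\lambda_1/\theta)^{1/3}$. Both constants are optimal, and the cube root replaces the square root of the classical bound. Third, we give an interval of cluster points, containing $[\lambda_{k+1},\lambda_k]$, on which the forward error never exceeds that of unpreconditioned CG. The constant defining this interval is also optimal. Finally, a solvable model of a recent experiment shows that a deterioration attributed to rounding errors already occurs in exact arithmetic.

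**Keywords.** spectral limited-memory preconditioner, forward error, conjugate gradient method, Gauss quadrature

**MSC codes.** 65F08, 65F10

## 1. Introduction

The conjugate gradient (CG) method [7] is a standard solver for large symmetric positive definite (SPD) systems. In applications such as variational data assimilation it is stopped long before convergence, so the quality of every iterate matters. Without preconditioning, each step reduces both the energy norm and the Euclidean norm of the error. With preconditioning, the Euclidean norm, or *forward error*, may increase.

The spectral limited-memory preconditioner (sLMP) [5] maps the dominant eigenvalues to a cluster point $\theta$. Diouane, Gürol, Mouhtal and Orban [2] identified cluster points for which it is never worse than unpreconditioned CG and compared it with deflated CG. They later extended the second comparison to perturbed systems [3]. These results concern the energy norm. In finite precision, Bake, Carson and Ma [1] bound the forward and backward errors attained by preconditioned CG. Elzayyadi and Tabeart [4] analyse how $\theta$ affects rounding errors and sensitivity to inexact eigenpairs.

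The study [4] is motivated by an experiment with $\theta=1$ in which the forward error starts to rise after about eight iterations. The rise is attributed there to rounding. This suggests a question that, to our knowledge, has not been studied: what can the cluster point do to the forward error when there are no rounding errors at all?

In this work we answer it for sLMP built from exact eigenpairs. We find a sharp threshold on $\theta/\lambda_{k+1}$ for monotone convergence and compute the exact worst-case growth over the initial error. We also prove a forward-error counterpart of the comparison theorem of [2], on an interval extending below $\lambda_{k+1}$ whenever $\lambda_k>\lambda_{k+1}$. The main difficulty is that CG does not minimize the forward error, so this error cannot be bounded by substituting a convenient polynomial.

Section 2 collects notation and known results. Section 3 contains the analysis, Section 4 revisits the experiment of [4], and Section 5 concludes.

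## 2. Background

Let $A\in\mathbb R^{n\times n}$ be SPD, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_i$. For $1\le k<n$ and $\theta>0$, sLMP is

$$H_k(\theta)=I-\sum_{i=1}^k\Big(1-\frac\theta{\lambda_i}\Big)v_iv_i^T .$$

Put $B=H_kA$ and $M=H_k^{-1}$. Then $Bv_i=t_iv_i$, where $t_i=\theta$ for $i\le k$ and $t_i=\lambda_i$ for $i>k$. We split vectors as $y=y_D+y_C$, with $y_D$ in the *dominant* subspace $\operatorname{span}\{v_1,\dots,v_k\}$ and $y_C$ in its orthogonal *complement*. Norms and inner products without subscripts are Euclidean. Arithmetic is exact throughout.

Let $e_\ell=e_\ell(\theta)=x^*-x_\ell$ be the error of preconditioned CG for $Ax^*=b$, and write $e_0=\sum c_iv_i$. Then $e_\ell=p_\ell(B)e_0$, where $p_\ell$ minimizes $\|p(B)e_0\|_A$ over polynomials of degree at most $\ell$ with $p(0)=1$. After termination $e_\ell=0$. An admissible $p$ is a minimizer if and only if

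$$\sum_{i}\lambda_ic_i^2\,p(t_i)\,t_i^r=0,\qquad r=1,\dots,\ell. \tag{2.1}$$

Since $h-h(0)p_\ell$ vanishes at zero, it follows that

$$\langle e_\ell,h(B)e_0\rangle_A=h(0)\|e_\ell\|_A^2\qquad\text{whenever }\deg h\le\ell. \tag{2.2}$$

If $e_{0,D}\ne0$, we set

$$W=\|e_{0,D}\|_A^2,\qquad \Lambda=W/\|e_{0,D}\|^2\in[\lambda_k,\lambda_1].$$

Two known results serve as benchmarks. By Hestenes and Stiefel [7], $\|e_\ell\|_M$ is nonincreasing. For $\theta\le\lambda_k$ this gives

$$\|e_\ell\|\le(\lambda_1/\theta)^{1/2}\|e_0\|. \tag{2.3}$$

Diouane et al. [2] proved that $\|e_\ell(\theta)\|_A\le\|e_\ell^{\rm CG}\|_A$ for $\theta\in[\lambda_{k+1},\lambda_k]$, where $e_\ell^{\rm CG}$ is the unpreconditioned error from the same initial guess. Their comparison with deflated CG led them to the choice $\theta_m=(\lambda_{k+1}+\lambda_n)/2$.

We also need the explicit solution of the CG problem on $\ell+1$ points. Formulas of this kind are classical in worst-case analysis [6, 8].

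**Lemma 2.1.** *Consider $\ell+1$ distinct nodes $t_i>0$ with weights $\sigma_i>0$. Put*

$$L_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\qquad a_i=\frac{L_i^2}{\sigma_i},\qquad E=\Big(\sum_i a_i\Big)^{-1}.$$

*The polynomial of degree at most $\ell$ that minimizes $\sum\sigma_ip(t_i)^2$ subject to $p(0)=1$ satisfies*

$$\sigma_ip(t_i)^2=E^2a_i,\qquad p'(0)=E\sum_i\frac{a_i}{t_i}-\sum_i\frac1{t_i}.$$

*Proof.* By Lagrange interpolation the constraint reads $\sum L_ip(t_i)=1$. The Cauchy–Schwarz inequality then gives $p(t_i)=EL_i/\sigma_i$. The $i$th Lagrange basis polynomial has derivative $-L_i\sum_{j\ne i}1/t_j$ at zero, which yields $p'(0)$. ∎

## 3. Forward-Error Analysis

### 3.1. Monotonicity Analysis

We begin with a quantitative form of monotonicity in the $M$-norm. Its one-step case is an identity of Hestenes and Stiefel [7].

**Lemma 3.1.** *Let $\ell<m$, $e_m\ne0$ and $s=e_\ell-e_m$. Then $\langle s,e_m\rangle_A=0$ and*

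$$\langle s,e_m\rangle_M\ge\frac{\|s\|_M^2}{\|s\|_A^2}\,\|e_m\|_A^2 .$$

*Proof.* The orthogonality follows from (2.2). For $\ell\le j<m$, the step $s_j=e_j-e_{j+1}$ is nonzero and equals $Bh_j(B)e_0$ with $\deg h_j\le j$. Put $\tau_j=h_j(0)$. Since $BM=A$, (2.2) gives $\langle s_j,e_i\rangle_M=\tau_j\|e_i\|_A^2$ for all $i\ge j$. Subtracting the case $i=j+1$ from the case $i=j$ gives $\|s_j\|_M^2=\tau_j\|s_j\|_A^2$, so $\tau_j>0$.

With $\tau=\sum\tau_j$ we obtain $\langle s,e_m\rangle_M=\tau\|e_m\|_A^2$. The steps are $A$-orthogonal, so

$$\|s\|_M\le\sum_j\sqrt{\tau_j}\,\|s_j\|_A\le\sqrt\tau\,\|s\|_A .$$

This proves the inequality. ∎

**Theorem 3.2.** *For every $\theta>0$, every initial guess and all $\ell<m$,*

$$\|e_m\|\le G\,\|e_\ell\|,\qquad G=\max\Big\{1,\frac{\lambda_{k+1}}\theta-1\Big\}.$$

*In particular, the forward error is nonincreasing if $\theta\ge\lambda_{k+1}/2$.*

*Proof.* Scaling $A$, $b$ and $\theta$ together does not change the errors, so let $\theta=1$. If $e_{0,D}=0$, the Euclidean and $M$-norms of the errors agree, and Lemma 3.1 suffices. Assume therefore that $e_{0,D}\ne0$ and $e_m\ne0$.

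Write $f=e_\ell$, $e=e_m$ and $s=f-e$. Each of these vectors $y$ has dominant part $y_D=\bar y\,e_{0,D}/\sqrt W$ for a scalar $\bar y$, and

$$\|y\|_A^2=\bar y^2+\|y_C\|_A^2,\qquad \|y\|_M^2=\bar y^2+\|y_C\|^2,\qquad \|y\|^2=\bar y^2/\Lambda+\|y_C\|^2 .$$

Let $S=\|s_C\|_A^2$. By orthogonality, $\langle s_C,e_C\rangle_A=-\bar s\bar e$. If $S=0$, then $\bar s\neq0$, so $\bar e=0$ and $e=f_C$, and we are done. Otherwise put $w=\bar s\bar e/S$. Taking $A$-inner products with $s_C$ and applying the Cauchy–Schwarz inequality gives

$$\|e_C\|_A^2\ge w^2S,\qquad \|f_C\|_A^2\ge(1-w)^2S. \tag{3.1}$$

Hence $\|e\|_A^2\ge\bar e^2+w^2S=\bar e^2\|s\|_A^2/S$. Lemma 3.1 now yields $\langle s,e\rangle_M\ge\bar e^2\|s\|_M^2/S$, that is,

$$\langle s_C,e_C\rangle\ge(w^2-w)S+\bar e^2\,\frac{\|s_C\|^2}S. \tag{3.2}$$

**Case 1: $\Lambda\ge1$.** Let $\nu=G+1\ge\lambda_{k+1}$. Then $\|y_C\|^2\ge\|y_C\|_A^2/\nu$ and $G^2-1=\nu(\nu-2)\ge0$. By (3.1) and (3.2),

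$$\begin{aligned}
G^2\|f_C\|^2-\|e_C\|^2&=(G^2-1)\|f_C\|^2+\|s_C\|^2+2\langle s_C,e_C\rangle\\
&\ge S\Big[(\nu-2)(1-w)^2+\frac1\nu+2w^2-2w\Big]\\
&=\frac S\nu\big(\nu(1-w)-1\big)^2\ge0 .
\end{aligned}$$

Also $\|e\|_M\le\|f\|_M$. The claim follows from the convex combination

$$\|y\|^2=\Lambda^{-1}\|y\|_M^2+(1-\Lambda^{-1})\|y_C\|^2 .$$

**Case 2: $\Lambda<1$.** Since $\lambda_{k+1}\le\Lambda$, we have $\|s_C\|^2\ge S/\Lambda\ge S$. By (3.2),

$$\|f\|^2-\|e\|^2=\|s\|^2+2\langle s,e\rangle\ge\frac{\bar s^2+2\bar s\bar e+2\bar e^2}\Lambda+S(1-2w+2w^2)\ge0 .\qquad∎$$

Theorem 3.2 guarantees monotone forward errors for $\theta_m$, $\lambda_{k+1}$ and $\lambda_k$. It also covers the weighted means and medians of the dominant eigenvalues proposed in [4]. Its sharpness is proved in Corollary 3.4.

### 3.2. Growth Analysis

We next compute the worst-case growth factor

$$\Gamma=\sup_{e_0\ne0}\ \max_{\ell\ge0}\frac{\|e_\ell\|}{\|e_0\|}.$$

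For $j>k$ with $\lambda_j>\theta$, and for $\alpha\in[1/\lambda_j,1/\theta]$, define

$$\phi=1-\alpha\theta,\qquad\chi=\alpha\lambda_j-1,\qquad
g_j(\alpha)=\left(\frac{\lambda_j^2\chi\,\phi^2+\lambda_1\theta\phi\,\chi^2}{\lambda_j^2\chi+\lambda_1\theta\phi}\right)^{1/2}. \tag{3.3}$$

**Theorem 3.3.** *For every $A$, $k$ and $\theta>0$, the factor $\Gamma$ is the largest of $1$ and the numbers $g_j(\alpha)$. If $\Gamma>1$, it is attained at the first iteration by an initial error in $\operatorname{span}\{v_1,v_j\}$ for some $j>k$.*

*Proof.* Take $e_0=c_1v_1+c_jv_j$ with $c_1^2=\lambda_j^2\chi$ and $c_j^2=\lambda_1\theta\phi$. Then $p(t)=1-\alpha t$ satisfies (2.1), so $\|e_1\|/\|e_0\|=g_j(\alpha)$. It remains to bound any ratio $\|e_\ell\|/\|e_0\|>1$ by some $g_j(\alpha)$. We modify the example without decreasing its ratio.

**Step 1: reduction to $\ell+1$ eigenvectors.** Fix $p=p_\ell$. The nonnegative vectors $(c_i^2)$ that sum to one and satisfy (2.1) form a polytope defined by $\ell+1$ equations. On this polytope $p$ remains a minimizer, and the squared ratio is the linear function $\sum c_i^2p(t_i)^2$. We may therefore pass to a maximizing vertex, whose support $J$ has at most $\ell+1$ elements.

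Since $e_\ell\ne0$, the nodes $t_i$, $i\in J$, must be $\ell+1$ distinct numbers. Thus $J$ contains at most one dominant index. It contains one, say $i_0$, because otherwise the Euclidean and $M$-norms would agree and the ratio could not exceed one.

**Step 2: reduction to $\ell=1$.** Apply Lemma 2.1 with $\sigma_i=\lambda_ic_i^2$, and put $\omega_i=Ea_i$. Then $\sum\omega_i=1$ and

$$\frac{\|e_\ell\|^2}{\|e_0\|^2}=\frac{\sum_{i\in J}\omega_i/\lambda_i}{\sum_{i\in J}L_i^2/(\omega_i\lambda_i)}. \tag{3.4}$$

Conversely, take any index set $J$ with distinct nodes and any positive $\omega_i$ summing to one. The choice $\lambda_ic_i^2=L_i^2/\omega_i$ realizes (3.4) at iteration $|J|-1$.

The largest node $t_q$ is not $\theta$. Otherwise Theorem 3.2, applied on $\operatorname{span}\{v_i:i\in J\}$, would bound the ratio by one. If $\ell\ge2$, then $J$ contains another complement index $j$, and $\lambda_j<\lambda_q$. Delete $q$ from $J$ and add $\omega_q$ to $\omega_j$.

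The numerator of (3.4) increases. The denominator decreases, because one term disappears, $\omega_j$ grows, and each remaining $L_i$ is divided by $t_q/(t_q-t_i)>1$. Repeating this operation leads to $\ell=1$ and $J=\{i_0,j\}$ with $\lambda_j>\theta$.

**Step 3: the first iteration.** Now $p_1(t)=1-\alpha t$. Equation (2.1) gives $1/\lambda_j<\alpha<1/\theta$ and $c_{i_0}^2:c_j^2=\lambda_j^2\chi:\lambda_{i_0}\theta\phi$. The squared ratio is the corresponding weighted mean of $\phi^2<1$ and $\chi^2$, so $\chi^2>1$. Replacing $\lambda_{i_0}$ by $\lambda_1$ cannot decrease this mean, and turns it into $g_j(\alpha)^2$. ∎

Step 1 parallels Greenbaum's reduction for the energy norm [6]. Step 2 shows that further iterations and further eigenvalues cannot worsen the growth. The sharp constants now follow from (3.3).

**Corollary 3.4.** *Let $R=\lambda_1/\theta$.*

1. *If $\lambda_1\to\infty$ with $\theta$ and the other eigenvalues fixed, then $\Gamma\to\max\{1,\lambda_{k+1}/\theta-1\}$. Hence the factor $G$ and the threshold $1/2$ in Theorem 3.2 are optimal.*
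2. *If $R\le17+12\sqrt2$, then $\Gamma=1$.*
3. *If $R>17+12\sqrt2$, then*
$$\Gamma\le\frac2{3\sqrt3}\,R^{1/3}.$$
*For each such $R$ there is a $2\times2$ example with $\Gamma>1$ and $\Gamma\ge\frac2{3\sqrt3}(R^{1/3}-1)$.*

*Proof.* Suppose $\lambda_{k+1}>\theta$. For fixed $\alpha<1/\theta$ we have $g_{k+1}(\alpha)\to\chi$ as $\lambda_1\to\infty$. Letting $\alpha\to1/\theta$ and using Theorem 3.2 proves the first statement. If $\lambda_{k+1}\le\theta$, Theorem 3.2 already gives $\Gamma=1$.

The function $g_j$ vanishes at both endpoints, so we may assume $0<\phi<1$ and $\chi>0$. Every such pair occurs, with $\lambda_j/\theta=(1+\chi)/(1-\phi)$. For $g\ge1$, rearranging (3.3) shows that $g_j(\alpha)\ge g$ if and only if $\chi>g$ and

$$R\ge\frac{\chi(1+\chi)^2}{\chi^2-g^2}\cdot\frac{g^2-\phi^2}{\phi(1-\phi)^2}. \tag{3.5}$$

The same equivalence holds with strict inequalities.

For $g=1$, the two factors are $(\chi-1)+3+2/(\chi-1)$ and $1/\phi+2/(1-\phi)$. Each has minimum $3+2\sqrt2$, attained at $\chi=\sqrt2+1$ and $\phi=\sqrt2-1$, respectively. The product of the minima is $17+12\sqrt2$, which proves the second statement. For larger $R$, the minimizers give $\Gamma>1$ for $A=\theta\operatorname{diag}(R,3+2\sqrt2)$ and $k=1$.

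For general $g\ge1$ put $Y=3\sqrt3\,g/2$. The first factor in (3.5) is at least $\chi^3/(\chi^2-g^2)+2\ge Y+2$. The second is at least $\frac{27}4(g^2-1)+3+2\sqrt2\ge Y^2-1$. Thus (3.5) implies

$$R\ge(Y+2)(Y^2-1)>Y^3 .$$

Taking $g=\Gamma$ proves the upper bound when $\Gamma>1$. When $\Gamma=1$ it holds because $R>27$.

For the lower bound, choose $g$ so that $Y=R^{1/3}-1$. If $g\le1$, the preceding example suffices. Otherwise take $\chi=\sqrt3g$ and $\phi=1/3$. The right-hand side of (3.5) is then at most $Y(Y+3/2)^2\le(Y+1)^3=R$. Hence $\Gamma\ge g$ for $A=\theta\operatorname{diag}(R,Y+3/2)$. ∎

Corollary 3.4 determines the worst growth for a given $\lambda_1/\theta$ to within an additive constant $0.39$, uniformly in $n$, $k$ and the iteration number. For $\lambda_1/\theta=10^8$, it replaces the factor $10^4$ in (2.3) by $179$.

### 3.3. Comparison with Unpreconditioned CG

Comparing two cluster points leads to a scalar inequality, which we settle first. For $\eta>1$ let

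$$Q_\eta(\xi)=(3\eta^2-1)\xi^2-\eta(\eta+1)^2\xi+2\eta .$$

Since $Q_\eta(0)>0$ and $Q_\eta(1/\eta)=-(\eta-1/\eta)^2<0$, there is a unique root $\xi(\eta)\in(0,1/\eta)$. Define

$$\beta_*=1+\tfrac12\inf_{\eta>1}\big(\eta+\xi(\eta)\big).$$

This constant satisfies $1.933\le\beta_*<1.934$. The upper bound follows from $Q_{1.25}(0.618)<0$. For the lower bound, note that $1.866-\eta<1/\eta$. With $x=\eta-1>0$, polynomial division by $(x-0.24)^2$ gives

$$\begin{aligned}Q_\eta(1.866-\eta)&=4x^4+4.938x^3-2.472132x^2+0.107736x+0.035912\\&\ge0.58(x-0.24)^2-0.005|x-0.24|+0.0009>0.\end{aligned}$$

Hence $\xi(\eta)>1.866-\eta$.

**Lemma 3.5.** *Let $z$ be a random variable with finitely many values in $(0,\beta_*]\setminus\{1\}$, and let $u=(1-z)^{-2}$. Then*

$$\mathbb E[u/z]\le(\mathbb Eu)^2\,\mathbb E[1/z]. \tag{3.6}$$

*For every $\beta>\beta_*$, the inequality fails for some $z$ with two values in $(0,\beta)\setminus\{1\}$.*

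*Proof.* For $\eta>1$ and $\xi=\xi(\eta)$, put

$$\zeta=\xi\eta\in(0,1),\qquad r=1+\frac{\eta-3\xi}2,\qquad z_1=1-\xi,\qquad z_2=1+\frac{\xi+\eta}2 .$$

Then

$$\Psi(z):=(r-z)(1-z)^2+\zeta z-r\zeta^2=(z-z_1)^2(z_2-z).$$

To verify this, expand both sides in powers of $z-1$. The nonconstant terms agree by definition, and equality of the constant terms is equivalent to $Q_\eta(\xi)=0$. Setting $z=0$ shows that $r>0$. Whenever $\mathbb Eu=1/\zeta$,

$$\mathbb E[u\Psi(z)/z]=r\big(\mathbb E[1/z]-\zeta^2\,\mathbb E[u/z]\big). \tag{3.7}$$

Every $\zeta\in(0,1)$ arises from some $\eta>1$, since $Q_\eta(\zeta/\eta)$ equals $2(1-\zeta)^2$ at $\eta=1$ and tends to $-\infty$ as $\eta\to\infty$. If $0<z\le\beta_*<2$, then $\mathbb Eu>1$, so we may choose $\zeta=1/\mathbb Eu$. As $z\le\beta_*\le z_2$, we have $\Psi(z)\ge0$, and (3.6) follows.

If $\beta>\beta_*$, choose $\eta$ and $z_3$ with $z_2<z_3<\beta$. Since $(1-z_1)^2<\zeta<(1-z_3)^2$, some distribution with positive weights on $z_1$ and $z_3$ has $\mathbb Eu=1/\zeta$. For this distribution, (3.7) is negative. ∎

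Next we express the forward error through quantities that do not depend on $\theta$. As in [2], the reference process is deflated CG. Fix $\ell\ge1$, and suppose that $e_{0,D}\ne0$ and that $e_{0,C}$ has components in at least $\ell$ eigenspaces of $A$. Let $P$ be the $\ell$th CG polynomial for the initial error $e_{0,C}$, and let $d=P(A)e_{0,C}$.

Any admissible polynomial can be written as $p(t)=P(t)+th(t)$ with $\deg h<\ell$. Applying (2.2) to $d$ gives

$$\begin{aligned}
\|p(A)e_{0,C}\|_A^2&=\|d\|_A^2+\sum_{i>k}\lambda_i^3c_i^2h(\lambda_i)^2,\\
\|p(A)e_{0,C}\|^2&=\|d\|^2+2h(0)\|d\|_A^2+\sum_{i>k}\lambda_i^2c_i^2h(\lambda_i)^2 .
\end{aligned}\tag{3.8}$$

By (2.1), $P$ is the orthogonal polynomial of degree $\ell$ for the weights $\lambda_i^2c_i^2$, $i>k$. Its zeros $\rho_1,\dots,\rho_\ell$ are simple and lie in $(0,\lambda_{k+1}]$. Gauss quadrature [9] provides weights $\sigma_j>0$ such that

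$$\sum_{i>k}\lambda_i^2c_i^2\,q(\lambda_i)=\sum_{j=1}^\ell\sigma_j\rho_j\,q(\rho_j)\qquad\text{whenever }\deg q\le2\ell-1. \tag{3.9}$$

Put $y_0=1/\Lambda$ and $y_j=1/\rho_j$, so that $y_0\le y_j$.

**Lemma 3.6.** *Under these assumptions there are $\kappa_1,\dots,\kappa_\ell>0$, independent of $\theta$, such that whenever $P(\theta)\ne0$,*

$$\|e_\ell(\theta)\|^2=\|d\|^2+2\delta\|d\|_A^2+F,$$

*where*

$$a_0=\frac1{WP(\theta)^2},\qquad a_j=\frac{\kappa_j}{(y_j-1/\theta)^2}\quad(j\ge1),$$

$$\delta=\frac{\sum_{j\ge1}a_j(y_j-1/\theta)}{\sum_{j\ge0}a_j},\qquad F=\frac{\sum_{j\ge0}a_jy_j}{\big(\sum_{j\ge0}a_j\big)^2}.$$

*Proof.* By (3.9), the two sums in (3.8) equal $\sum\sigma_jp(\rho_j)^2$ and $\sum y_j\sigma_jp(\rho_j)^2$. The dominant subspace contributes $Wp(\theta)^2$ and $y_0Wp(\theta)^2$ to the respective squared norms. Thus $p_\ell$ is given by Lemma 2.1 with nodes $\theta,\rho_1,\dots,\rho_\ell$ and weights $W,\sigma_1,\dots,\sigma_\ell$.

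Here $L_0=1/P(\theta)$. For $j\ge1$, $L_j$ depends on $\theta$ only through the factor $y_j/(y_j-1/\theta)$. This gives the stated $a_j$ and $F$. Finally, Lemma 2.1 gives $h(0)=p_\ell'(0)+\sum_{j\ge1}y_j=\delta$. ∎

**Theorem 3.7.** *Suppose that $\theta'\ge\lambda_{k+1}$ and*

$$0\le\frac1\theta-\frac1{\theta'}\le\beta_*\Big(\frac1{\lambda_{k+1}}-\frac1{\theta'}\Big).$$

*Then $\|e_\ell(\theta)\|\le\|e_\ell(\theta')\|$ for every $\ell$ and every common initial guess. In particular, $\|e_\ell(\theta)\|$ is a nondecreasing function of $\theta$ on $[\lambda_{k+1},\infty)$.*

*Proof.* If $\ell=0$ or $e_{0,D}=0$, the errors coincide. If $e_{0,C}$ has components in fewer than $\ell$ eigenspaces, both errors vanish. We may therefore use Lemma 3.6.

Assume $\theta<\theta'$, so that $\theta'>\lambda_{k+1}$. The first sum in (3.8) is positive definite in $h$, so $p_\ell$ depends continuously on $\theta$. Hence we may also assume $P(\theta)\ne0$.

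Primes will denote quantities at $\theta'$. Put $T=1/\theta-1/\theta'$ and $u_j=a_j/a_j'$. For $j\ge1$,

$$z_j:=\frac T{y_j-1/\theta'}\in(0,\beta_*]\setminus\{1\},\qquad u_j=(1-z_j)^{-2}>1 .$$

Moreover, $u_0=(\theta'/\theta)^{2\ell}\prod_{j\ge1}u_j$. Let $\mathbb E$ denote the average over $j\ge1$ with weights proportional to $a_j'$, and let $U=\mathbb Eu$. Then $1<U\le u_0$. We show separately that $\delta\le\delta'$ and $F\le F'$.

**Step 1: $\delta\le\delta'$.** Let $\Sigma=\sum_{j\ge1}a_j=U\Sigma'$ and $\mu=\Sigma^{-1}\sum_{j\ge1}a_j(y_j-1/\theta)$. Then $\delta=\mu/(1+a_0/\Sigma)$. Splitting a second moment into variance and squared mean gives

$$\Sigma\mu^2=\sum_{j\ge1}\kappa_j-\min_{c\in\mathbb R}\sum_{j\ge1}a_j(y_j-c)^2 .$$

Since $a_j\ge a_j'$, we obtain $\Sigma\mu^2\le\Sigma'\mu'^2$. As $\mu'>0$, this implies $|\mu|\le\mu'$. Also $a_0/\Sigma\ge a_0'/\Sigma'$, because $u_0\ge U$. Therefore $\delta\le\delta'$.

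**Step 2: $F\le F'$.** For $j\ge1$ we have $y_j=T/z_j+1/\theta'$. Lemma 3.5 and $U\le U^2$ give $\mathbb E[uy]\le U^2\,\mathbb Ey$. Put $\omega=\Sigma'/(\Sigma'+a_0')$ and $V=\omega U+(1-\omega)u_0\ge U$. Using $\mathbb Ey\ge y_0$, we find

$$\begin{aligned}
(\Sigma'+a_0')V^2(F'-F)&\ge\omega(V^2-U^2)\,\mathbb Ey+(1-\omega)(V^2-u_0)y_0\\
&\ge y_0\big(V^2-\omega U^2-(1-\omega)u_0\big)\\
&\ge y_0(V^2-UV)\ge0 .\qquad∎
\end{aligned}$$

Applying Theorem 3.7 to one dominant eigenvalue at a time gives the comparison with unpreconditioned CG.

**Corollary 3.8.** *Define $\theta_*\le\lambda_{k+1}$ by*

$$\frac1{\theta_*}=\frac{\beta_*}{\lambda_{k+1}}-\frac{\beta_*-1}{\lambda_k}.$$

*If $\theta\in[\theta_*,\lambda_k]$, then $\|e_\ell(\theta)\|\le\|e_\ell^{\rm CG}\|$ for every $\ell$ and every initial guess. This conclusion fails for every $\theta>\lambda_k$. If $\beta_*$ is replaced by any larger constant, it fails for some $3\times3$ matrix.*

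*Proof.* We have $H_1(\lambda_1)=I$ and $H_j(\lambda_{j+1})=H_{j+1}(\lambda_{j+1})$. For $j=1,\dots,k-1$, apply Theorem 3.7 at rank $j$ to lower the cluster point from $\lambda_j$ to $\lambda_{j+1}$. Then apply it at rank $k$ to lower the cluster point from $\lambda_k$ to $\theta$. This proves the inequality.

For $e_0=v_{k+1}+\epsilon v_k$, (2.1) gives $\|e_1(\theta)\|=\epsilon|1-\theta/\lambda_{k+1}|+O(\epsilon^2)$ as $\epsilon\downarrow0$. For this initial error, unpreconditioned CG corresponds to $\theta=\lambda_k$. The conclusion therefore fails when $\theta>\lambda_k$.

Finally, let $\beta>\beta_*$, and take the distribution on $z_1<z_3<\beta$ from the proof of Lemma 3.5. Set

$$A=\operatorname{diag}(\lambda_1,z_3,z_1),\qquad k=1,\qquad\theta=1,\qquad\theta'=\lambda_1,\qquad\ell=2 .$$

Then $H_1(\theta')=I$, $d=0$, and the $\rho_j$ are $z_1$ and $z_3$. Take $c_1=1$. Each $\kappa_j$ is inversely proportional to the corresponding squared coefficient of $e_0$. We can therefore choose $c_2,c_3$ so that the numbers $\kappa_j/y_j^2$ are the two probabilities.

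As $\lambda_1\to\infty$, both $a_0$ and $a_0'$ tend to zero. Lemma 3.6 gives

$$\frac{\|e_2(1)\|^2}{\|e_2^{\rm CG}\|^2}\longrightarrow\frac{\mathbb E[u/z]}{(\mathbb Eu)^2\,\mathbb E[1/z]}>1 .$$

Since $z_3<\beta$, the point $\theta=1$ lies in the interval defined with $\beta$ once $\lambda_1$ is large. ∎

For a large spectral gap, $\theta_*\approx0.517\,\lambda_{k+1}$. The threshold for never losing to CG thus lies slightly above the threshold $\lambda_{k+1}/2$ for monotonicity.

## 4. Numerical Results

We now examine whether growth occurs for ordinary initial errors, using a model of the experiment in [4, Section 3.1]. The numbers below are evaluations of a closed formula. We have not rerun the floating-point experiment.

### 4.1. Model setup

That experiment has $n=5000$, $k=100$, $\theta=1$ and a standard Gaussian solution. The dominant eigenvalues are equispaced in $[10^6,10^8]$ and the others in $[1,10^5]$.

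We take $x_0=0$, divide all eigenvalues and $\theta$ by $10^5$, and replace each $c_i^2$ by its mean. After normalizing $\|e_{0,C}\|=1$, we replace $\sum_{i>k}c_i^2q(\lambda_i)$ by $\int_0^1q(t)\,dt$. The resulting model has

$$\theta=10^{-5},\qquad\|e_{0,D}\|^2=1/49,\qquad W=505/49 .$$

For any fixed number of iterations, Gauss–Legendre quadrature realizes this model exactly with a finite matrix.

The reference computation in [4] applies unpreconditioned CG to the matrix $B$, with the same solution. It minimizes the $B$-norm of the error instead of the $A$-norm. In the model it therefore has the same data, except that $W=\theta/49$.

### 4.2. Exact-arithmetic forward errors

**Proposition 4.1.** *Let $N=\ell(\ell+3)$, $K_\ell=(N(N+2)/12)^2$ and $\psi=1/(1+W\theta^2K_\ell)$. Suppose that $\varepsilon=N\theta/3<1$. In the model,*

$$\|e_\ell\|^2=\frac{4(N+3)}{3(N+2)^2}-\gamma_1\frac{N^2}{36}W\theta\psi+\gamma_2\frac{2(N+6)}{15}K_\ell(W\theta\psi)^2+\gamma_3\frac{\psi^2}{49},$$

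*where $(1-\varepsilon)^4\le\gamma_i\le(1-\varepsilon)^{-4}$.*

*Proof.* Let $K(\cdot,\cdot)$ be the reproducing kernel of the polynomials of degree less than $\ell$ for the weight $t^3$ on $[0,1]$. By (3.8), $h$ minimizes $\int t^3h^2\,dt+W(P(\theta)+\theta h(\theta))^2$. Hence

$$h=-W\theta\,p_\ell(\theta)K(\cdot,\theta),\qquad p_\ell(\theta)=\frac{P(\theta)}{1+W\theta^2K(\theta,\theta)}. \tag{4.1}$$

Let $q_{j,r}$ be the shifted Jacobi polynomial of degree $j$ for the weight $t^r$, normalized by $q_{j,r}(0)=1$. The standard formulas [9] give

$$\int_0^1t^rq_{j,r}^2\,dt=\frac{\binom{j+r}r^{-2}}{2j+r+1},\qquad\int_0^1t^{r-1}q_{j,r}^2\,dt=\frac{\binom{j+r}r^{-2}}r,\qquad q_{j,r}'(0)=-\frac{j(j+r+1)}{r+1}.$$

Since $P=q_{\ell,2}$, we have $\|d\|_A^2=2/(N+2)^2$. By the proof of Lemma 3.1, successive deflated errors $d_j$ satisfy

$$\|d_j\|^2-\|d_{j+1}\|^2=\tfrac{2j+4}3\big(\|d_j\|_A^2+\|d_{j+1}\|_A^2\big).$$

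Induction from $\|d_0\|=1$ gives $\|d\|^2=4(N+3)/(3(N+2)^2)$.

Now expand $K$ in the polynomials $q_{j,3}$. For $i\le j$, orthogonality gives $\int t^2q_{i,3}q_{j,3}\,dt=\int t^2q_{j,3}^2\,dt>0$. Consequently

$$K(0,0)=\sum_{j<\ell}(2j+4)\binom{j+3}3^2=K_\ell,$$

$$\int_0^1t^2K(t,0)^2\,dt=\sum_{j<\ell}\frac{2j+4}3(K_j+K_{j+1})=\frac{2(N+6)}{15}K_\ell .$$

Both sums are verified by induction.

The polynomials $P$ and $q_{j,3}$, $j<\ell$, have positive zeros whose reciprocals sum to at most $N/3$. Their values at $\theta$ therefore lie in $[1-\varepsilon,1]$. All terms in the kernel expansions are positive. Thus $K(0,\theta)/K_\ell\in[1-\varepsilon,1]$, while $K(\theta,\theta)$ and $\int t^2K(t,\theta)^2\,dt$ lie between $(1-\varepsilon)^2$ and $1$ times their values at $\theta=0$. Substituting (4.1) into (3.8) and adding $p_\ell(\theta)^2/49$ completes the proof. ∎

Table 1 evaluates the formula with $\gamma_i=1$. For $\ell\le25$, each $\gamma_i$ is within one percent of this value.

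**Table 1.** Relative forward error $\|e_\ell\|/\|e_0\|$ in the model, in exact arithmetic.

| $\ell$ | 1 | 3 | 6 | 8 | 10 | 15 | 20 | 25 |
|---|---|---|---|---|---|---|---|---|
| sLMP | 0.52 | 0.30 | 0.20 | 0.26 | 0.61 | 3.6 | 11 | 15 |
| CG applied to $B$ | 0.52 | 0.30 | 0.21 | 0.19 | 0.17 | 0.16 | 0.15 | 0.15 |

The two errors agree at first and separate at about the eighth iteration, as reported in [4]. The sLMP error then rises to about fifteen times its initial value. The two processes have the same spectrum, but sLMP retains the large energy weight $W$ of the dominant components. Reducing $Wp(\theta)^2$ for $\theta$ near zero requires a steep polynomial, which amplifies the complement components.

The reported separation is therefore not in itself evidence of rounding errors. This observation does not affect the rounding-error bounds derived in [4].

## 5. Conclusion

With exact arithmetic and exact eigenpairs, the forward error of sLMP-preconditioned CG is nonincreasing for $\theta\ge\lambda_{k+1}/2$. It is never larger than that of unpreconditioned CG for $\theta\in[\theta_*,\lambda_k]$. For small cluster points it can exceed its initial value. The worst case then occurs at the first iteration, and its maximum over all matrices grows like the cube root of $\lambda_1/\theta$.

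These results also help to interpret computations. A rising forward error with $\theta\ge\lambda_{k+1}/2$ must come from rounding errors or inexact spectral information. For smaller $\theta$, a rise can belong to the method itself. Extending the thresholds to approximate eigenpairs remains open.
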